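# Three Modes Are Necessary and Sufficient for Constant-Factor Safe Policy Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods in safe reinforcement learning repair an unsafe policy by moving to a nearby safe one. We study projection onto the true safe set of a finite discounted constrained Markov decision process. Distance is the KL divergence from a stationary reference policy, averaged over that policy's own trajectories. Stationary policies suffice to meet the constraints, but we show that they do not suffice to meet them with a near-minimal change.

Let $H=1/(1-\gamma)$, and allow a policy a few internal modes, updated from each observed transition. Compared with the best history-dependent policy, the worst-case loss in distance is a factor of exactly $H$ with one mode, $\Theta(\sqrt H)$ with two modes, and a universal constant with three.

When the model is known, we compute a three-mode policy within a universal constant of the optimum in polynomial time. It satisfies any number of constraints exactly. In contrast, for every fixed rational $\gamma>1/2$, the best stationary projection is NP-hard to approximate within any constant factor below $H-1$.

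## 1 Introduction

Reinforcement learning agents often have to respect limits on cost as well as collect reward. The standard model is the constrained Markov decision process (CMDP) [Altman, 1999]. A common strategy is to improve the policy and then project it back to safety, as in PCPO [Yang et al., 2020] and constrained update projection (CUP) [Yang et al., 2022].

The safe set is non-convex in the action probabilities, so these methods project onto a surrogate for it. Yang et al. [2022] point out the lack of theory for what is lost when the original problem is convexified. Their own projection also uses a surrogate constraint. This leaves open how small a change makes a policy truly safe, and whether such a change can be found efficiently.

We answer both questions up to a universal constant. We use the divergence of CUP, in the case where the policy being projected also supplies the state weights.

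In Section 3, Theorem 1 gives an explicit convex function of the occupancy measure. Up to a universal constant, it equals the least divergence at which that measure can be realized. Theorem 2 then determines how much memory a near-optimal projection needs.

| Policy class | Worst-case ratio to the optimal distance |
|---|---|
| one mode (stationary) | exactly $H$ |
| two modes | $\Theta(\sqrt H)$ |
| three modes | $\Theta(1)$ |

The constants do not depend on the horizon, on the numbers of states, actions or constraints, or on a Slater margin.

In Section 4 we construct the three-mode policy and show that it is computable in polynomial time from a known model (Theorem 3). Unless P = NP, no efficient algorithm that outputs stationary policies has a comparable guarantee, even against stationary competitors (Theorem 4).

## 2 Preliminaries

### 2.1 Constrained Markov Decision Processes

The state and action sets are finite, and the available actions may depend on the state. The transition kernel is $P$, the initial distribution is $\rho_0$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $x=(s,a)$ for a state-action pair.

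We treat discounting as termination. After each action the episode ends with probability $1-\gamma$. An episode is thus a finite sequence $x_0,\dots,x_T$ with $\mathbb E[T+1]=H$.

A policy $\pi$ may be randomized and history-dependent. Its episode law is $\mathbb P_\pi$, and its occupancy measure is $q_\pi(x)=\mathbb E_\pi\sum_{t\le T}\mathbf 1\{x_t=x\}$. Occupancy measures form the polytope $\mathcal Q$ of all $q\ge0$ with
$$q(s):=\sum_a q(s,a)=\rho_0(s)+\gamma\sum_x q(x)P(s|x).\tag{1}$$
The return is $J(\pi)=\langle r,q_\pi\rangle$. A policy is *safe* if its occupancy measure lies in
$$\mathcal Q_{\mathcal C}=\{q\in\mathcal Q:\langle c_i,q\rangle\le b_i\text{ for all }i\}.$$

### 2.2 Projection Distance and Policies with Modes

Fix a stationary reference policy $\mu$ and put $p=q_\mu$. Unless marked otherwise, $\mathbb E$ and $\mathbb P$ refer to $\mu$. The distance of $\pi$ from $\mu$ is
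$$D(\pi)=\mathrm{KL}(\mathbb P_\mu\,\|\,\mathbb P_\pi)=\mathbb E\sum_{t\le T}\mathrm{KL}\big(\mu(\cdot|s_t)\,\|\,\pi(\cdot|x_0,\dots,x_{t-1},s_t)\big).$$
For stationary $\pi$ this is $\sum_sp(s)\,\mathrm{KL}(\mu(\cdot|s)\|\pi(\cdot|s))$, which is $H$ times the usual average KL divergence.

An *$M$-mode policy* has an internal mode $m_t\in\{1,\dots,M\}$ and three time-independent kernels:

- $m_0$ is drawn given $s_0$;
- $a_t$ is drawn given $(s_t,m_t)$;
- $m_{t+1}$ is drawn given $(m_t,s_t,a_t,s_{t+1})$.

Modes are not recorded in the episode. One-mode policies are exactly the stationary ones.

Let $\Delta_M$ be the infimum of $D$ over safe $M$-mode policies, and let $\Delta_\infty$ be the infimum over all safe policies. For fixed $\gamma$, define
$$\Gamma_M=\sup\ \Delta_M/\Delta_\infty,$$
where the supremum is over all finite CMDPs and references with $0<\Delta_\infty<\infty$.

**Remark 1 (Relation to CUP).** CUP centers its projection at an intermediate policy and weights states by the preceding one. Here both are $\mu$. CUP also uses a $\lambda$-version $d^\lambda_\mu$ of the state distribution, built from $\tilde\gamma=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}$ and $P^{(\lambda)}_\mu=(1-\gamma\lambda)P_\mu(I-\gamma\lambda P_\mu)^{-1}$. Since
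$$(I-\tilde\gamma P^{(\lambda)}_\mu)^{-1}=\lambda I+(1-\lambda)(I-\gamma P_\mu)^{-1},$$
we have $d^\lambda_\mu/(1-\tilde\gamma)=\lambda\rho_0+(1-\lambda)p$. The corresponding distance is $(1-\lambda)D$ plus $\lambda$ times the first-step divergence. It lies between $(1-\lambda)D$ and $D$, so for $\lambda<1$ it changes each $\Gamma_M$ by a factor of at most $1/(1-\lambda)$.

## 3 Horizon-Free Bounds on the Projection Distance

### 3.1 Additional Notation

Let $X=\{x:p(x)>0\}$. For $u:X\to[0,2]$ and states with $p(s)>0$, put
$$u^{\rm in}(s)=\frac{\rho_0(s)+\gamma\sum_{x\in X}p(x)P(s|x)u(x)}{p(s)},\qquad u^{\rm out}(s)=\sum_a\mu(a|s)u(s,a).$$
By (1), $u^{\rm in}(s)$ is an average of $u$ over the predecessors of $s$, where the start of the episode has value $1$.

Call $u$ *admissible for $q$* if $pu\le q$ on $X$ and $u^{\rm out}\le u^{\rm in}$. The zero function is always admissible. With $\log_+=\max(\log,0)$, define
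$$\mathcal E(u)=\sum_sp(s)\Big[\mathrm{Var}_{a\sim\mu(\cdot|s)}u(s,a)+u^{\rm in}(s)-u^{\rm out}(s)\Big],\qquad \ell_q(x)=\log_+\frac{p(x)}{2q(x)},$$
$$\Lambda_0(q)=\min_{u\text{ admissible}}\mathcal E(u),\qquad \Lambda_1(q)=\mathbb E\max_{t\le T}\ell_q(x_t),\qquad \Lambda=12\Lambda_0+32\Lambda_1 .$$

Both $\Lambda_0$ and $\Lambda_1$ are convex and vanish at $p$. The first charges quadratically for tilting actions and linearly for diverting probability away from $\mu$. The second charges each episode once, for the most strongly suppressed pair it visits.

### 3.2 Main Results

**Theorem 1 (Convex Formula for the Distance).** *In every finite discounted model, with any stationary reference $\mu$:*

*(i) Every policy $\pi$ satisfies $\Lambda_0(q_\pi)\le10D(\pi)$ and $\Lambda_1(q_\pi)\le120D(\pi)$.*

*(ii) Every $q\in\mathcal Q$ with $\Lambda(q)<\infty$ is the occupancy measure of a three-mode policy with $D\le\Lambda(q)$. It is also the occupancy measure of a two-mode policy with $D\le12\Lambda_0(q)+12\sqrt H\,\Lambda_1(q)$.*

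*Proof.* See Appendix A. ∎

Any policy can therefore be replaced by a three-mode policy with the same expected value for every reward and cost, at no more than $3960$ times the distance. The next theorem shows that the third mode is needed.

**Theorem 2 (Memory Needed for Projection).** *For every $\gamma\in(0,1)$,*
$$\Gamma_1=H,\qquad \frac{\sqrt H}{14000}\le\Gamma_2\le1560\sqrt H,\qquad \Gamma_3\le3960 .$$
*The upper bounds allow any number of constraints. The lower bounds hold with one.*

*Proof.* See Appendix B. ∎

The other half of a constrained update is the improvement step. There, two modes already give a constant factor.

**Proposition 1.** *Let $\mu$ be safe and $\delta>0$. Let $G(\delta)$ be the supremum of $J(\pi)-J(\mu)$ over all safe policies with $D(\pi)\le\delta$. Let $q$ maximize $\langle r,q\rangle$ over the convex set*
$$\{q\in\mathcal Q_{\mathcal C}:\ q\ge p/2,\ \Lambda_0(q)\le\delta/12\}.$$
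*Then $q$ is realized by a safe two-mode policy with $D\le\delta$ and improvement at least $G(\delta)/120$.*

*Proof.* On this set $\Lambda_1=0$, so Theorem 1(ii) gives $D\le\delta$. If $\pi$ is safe and $D(\pi)\le\delta$, then $p+(q_\pi-p)/120$ belongs to the set, by Theorem 1(i) and convexity. ∎

An improvement step can be shortened and still keep a fixed share of its gain. A projection has to remove the whole violation, and this can require suppressing some actions almost completely.

## 4 Three-Mode Projection

### 4.1 Algorithm

**Step 1: Convex Projection.** Minimize $12\mathcal E(u)+32\Lambda_1(q)$ over $q\in\mathcal Q_{\mathcal C}$ and $u$ admissible for $q$.

The remaining steps apply to any $q\in\mathcal Q$ with $\Lambda_1(q)<\infty$ and any admissible $u$.

**Step 2: Tilt.** Let $g(z)=z+(\tfrac12-z)_+^2$ and $w=g\circ u$. Define
$$\sigma(a|s)=\frac{\mu(a|s)\,w(s,a)}{\max\{w^{\rm in}(s),w^{\rm out}(s)\}}\tag{2}$$
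on $X$, and $\sigma=0$ elsewhere. These probabilities sum to at most one at each state.

**Step 3: Levels.** View an episode as a sequence of *nodes*
$$y_0=s_0,\quad y_1=x_0,\quad y_2=s_1,\quad\dots,\quad y_{2T+1}=x_T .$$
Under $\mu$ this is a terminating Markov chain. Set $\ell_q=0$ on state nodes, and define
$$V(y)=\mathbb E\Big[\max_{i\ge0}\sqrt{\ell_q(y_i)}\ \Big|\ \text{the chain starts at }y\Big].$$

An integer $k$ is *valid* at $y$ if $V(y)\le2^k<4V(y)$. If $V(y)>0$, exactly two consecutive integers are valid. Starting from $k_{-1}=-\infty$, let $k_i$ be the valid integer at $y_i$ nearest to $k_{i-1}$. Put $k_i=-\infty$ if $V(y_i)=0$. The *level* is
$$L_i=4^{k_i}\quad\text{(three modes)},\qquad L_i=V(y_i)^2\quad\text{(two modes)},$$
with $L_{-1}=0$. In both cases $L_i\ge\ell_q(y_i)$.

**Step 4: Follow or Release.** The policy starts out *following*, and acts as follows.

- At each node $y_i$ it takes a test, which it passes with probability $\exp(-(L_i-L_{i-1})_+)$.
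- After passing at a state $s$, it proposes action $a$ with probability $\sigma(a|s)$. The proposed pair is the next node, and the action is executed if the test there is passed.
- If a test fails or no action is proposed, the policy is *released*. It then draws the current action and all later actions from a stationary policy $\nu$.

Let $f(x)$ be the expected number of times $x$ is executed while following. This does not depend on $\nu$, and we will show that $f\le q$. Take
$$\nu(a|s)\propto q(s,a)-f(s,a),\tag{3}$$
choosing arbitrarily where the right side vanishes for all $a$.

The three modes are "following with $k$ even", "following with $k$ odd" and "released". The current node and the parity determine $k$, where $-\infty$ counts as even. To match Section 2.2, first draw the action from its overall law given $(s,m)$. Then, in the mode update, draw whether a release occurred from its conditional law given $(s,m,a)$. With $L_i=V(y_i)^2$ no parity is needed, so there are two modes.

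**Remark 2 (Role of the Third Mode).** Every rise in level costs divergence. If the level is a function of the node, small random fluctuations are paid for repeatedly. With the parity bit, a level that has been given up is paid for again only after $V$ has doubled.

### 4.2 Computation

**Theorem 3.** *Given a CMDP and a stationary reference with rational entries and $\Delta_\infty<\infty$, one can compute in polynomial time a safe three-mode policy with $D\le4000\,\Delta_\infty$.*

*Proof.* See Appendix C. ∎

Since $\Delta_\infty\le\Delta_1$, this policy is also within a constant of the best stationary projection. An efficient algorithm with stationary output cannot match this unless P = NP.

**Theorem 4.** *Fix a rational $\gamma\in(1/2,1)$ and a constant $1\le C<H-1$. It is NP-hard to approximate $\Delta_1$ within a factor $C$, or to find a safe stationary policy with $D\le C\Delta_1$. This holds with one constraint.*

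*Proof.* See Appendix D. ∎

The threshold is nearly exact. By (8) below, minimizing the convex function $\sum_xp(x)\log(p(x)/q(x))$ over $\mathcal Q_{\mathcal C}$ yields a stationary policy within a factor $H$.

## 5 Related Work

**Local policy search.** TRPO [Schulman et al., 2015], CPO [Achiam et al., 2017], PCPO, FOCOPS [Zhang et al., 2020] and CUP use divergences weighted by the old state distribution. They bound the return lost or the constraint violated by a surrogate update. Recent work also obtains last-iterate convergence for CMDPs [Lu et al., 2026]. These guarantees do not compare the size of an update with the least change needed for true safety. We know of no earlier horizon-free approximation guarantee for that quantity.

**Relative entropy on occupancy measures.** For the opposite divergence $\mathrm{KL}(\mathbb P_\pi\|\mathbb P_\mu)$, stationary policies lose nothing and the problem is convex; see Neu et al. [2017]. The direction studied here also arises in robust optimization with Markovian data. There, Li et al. [2021] note its non-convexity and compute stationary points.

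**Memory.** The reduction of general policies to Markov policies with the same marginals goes back to Derman and Strauch [1966]. Theorem 1 is a version that also controls the divergence. Brázdil et al. [2011] use two randomly updated memory states for multiple mean-payoff objectives, without a divergence.

**Techniques.** Our proofs use Doob's maximal inequalities and the classical upcrossing argument. The level rule is a discrete form of the play operator from the theory of hysteresis [Krasnosel'skii and Pokrovskii, 1989]. The hardness proof starts from Label Cover.

## 6 Conclusion

Projection onto the true safe set is a convex problem up to a universal constant, and three modes are necessary and sufficient to achieve such a constant. Our constants are large and unoptimized, and the algorithm needs a finite known model. We leave open whether $\Gamma_M\to1$ uniformly in $\gamma$ as $M\to\infty$, and whether the construction has an efficient sample-based version.

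## Appendix A. Proof of Theorem 1

Let $\psi(z)=z-1-\log z=\int_1^z\frac{v-1}{v}\,dv$. We use four elementary bounds:
$$(\min(z,2)-1)^2\le4\psi(z),\quad (z-2)_+\le2\psi(z),\quad \log_+\frac5{6z}\le6\psi(z),\quad \psi(z)\le\frac{(z-1)^2}{2\min(1,z)}.\tag{4}$$
The first and last follow from the integral. The second follows from $z\ge2\log z$. For the third, the derivative of $\psi$ with respect to $-\log z$ is $1-z$, which is at least $1/6$ when $z\le5/6$.

**Lemma 1.** *If $(N_t)$ is a nonnegative supermartingale with limit $N_\infty$ and $0<\alpha<\beta$, then*
$$\mathbb E\sup_t\log_+\frac\alpha{N_t}\le\frac\beta{\beta-\alpha}\,\mathbb E\log_+\frac\beta{N_\infty}.$$

*Proof.* Fix $v\ge0$ and stop the first time $N_t<\alpha e^{-v}$. If this happens, optional stopping and Markov's inequality give $N_\infty<\beta e^{-v}$ with conditional probability at least $1-\alpha/\beta$. Integrate over $v$. ∎

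### A.1 Proof of Part (i)

Write $q=q_\pi$ and assume $D=D(\pi)<\infty$. Let
$$Z_t=\prod_{j\le\min(t,T)}\frac{\pi(a_j|x_0,\dots,x_{j-1},s_j)}{\mu(a_j|s_j)},\qquad Z_{-1}=1 .$$
Under $\mu$ this is a nonnegative supermartingale, where we condition on everything that precedes each action. Also
$$D=\mathbb E\psi(Z_T)+(1-\mathbb EZ_T),$$
and both terms are nonnegative.

**Step 1: Bound $\Lambda_0$.** The process $Y_t=\min(Z_t,2)$ is a bounded supermartingale. By (4),
$$1-\mathbb EY_T=1-\mathbb EZ_T+\mathbb E(Z_T-2)_+\le2D .$$
Expand $(Y_T-1)^2$ along the increments of $Y$. Since $Y_{t-1}-1\le1$ and the increments have nonpositive conditional mean,
$$\mathbb E\sum_t(Y_t-Y_{t-1})^2\le\mathbb E(Y_T-1)^2+2(1-\mathbb EY_T)\le8D .$$

Define $u$ on $X$ by $p(x)u(x)=\mathbb E\sum_{t\le T}Y_t\mathbf 1\{x_t=x\}$. Then $0\le u\le2$, and $pu\le q$ because $Y\le Z$. Moreover,
$$p(s)u^{\rm in}(s)=\mathbb E\sum_{t\le T}Y_{t-1}\mathbf 1\{s_t=s\},\qquad p(s)u^{\rm out}(s)=\mathbb E\sum_{t\le T}Y_t\mathbf 1\{s_t=s\}.$$
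Hence $u$ is admissible, and $\sum_sp(s)(u^{\rm in}(s)-u^{\rm out}(s))=1-\mathbb EY_T\le2D$.

Under $\mu$, the action $a_t$ is independent of the past given $s_t$. For $x=(s,a)$ this gives
$$p(x)\big(u(x)-u^{\rm in}(s)\big)=\mathbb E\sum_{t\le T}(Y_t-Y_{t-1})\mathbf 1\{x_t=x\}.$$
By Cauchy–Schwarz,
$$\sum_sp(s)\mathrm{Var}_a\,u(s,a)\le\sum_xp(x)\big(u(x)-u^{\rm in}(s)\big)^2\le8D .$$
Thus $\Lambda_0(q)\le\mathcal E(u)\le10D$.

**Step 2: Bound $\Lambda_1$.** We read the episode backwards. Let $\mathcal G_j$ be generated by $x_T,x_{T-1},\dots,x_{T-j}$, with a dummy symbol at negative indices.

Condition on $\mathcal G_j$, with $j\le T$ and $x_{T-j}=x$. By the Markov property, a prefix ending in $x$ equals $(x_0,\dots,x_{T-j})$ with conditional probability
$$\mathbb P(\text{the episode begins with that prefix})/p(x).$$
Multiplying by the likelihood ratio and summing over prefixes of all lengths gives
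$$\mathbb E[Z_{T-j}\mid\mathcal G_j]\le q(x)/p(x).$$

Let $Z_*=\min_{0\le t\le T}Z_t$ and $N_j=\mathbb E[Z_*|\mathcal G_j]$. This martingale converges to $Z_*$, and the last display shows that $\ell_q(x_{T-j})\le\log_+\frac1{2N_j}$. Apply Lemma 1 first to $N$ with $(\alpha,\beta)=(\frac12,\frac23)$, and then to $Z$ with $(\frac23,\frac56)$. Together with (4), this gives
$$\Lambda_1(q)\le4\,\mathbb E\log_+\frac2{3Z_*}\le20\,\mathbb E\log_+\frac5{6Z_T}\le120D .\qquad∎$$

### A.2 Proof of Part (ii)

Use Steps 2–4 of the algorithm with $u$ attaining $\Lambda_0(q)$. On $[0,2]$, the function $g$ is increasing, convex and $1$-Lipschitz, and $g'$ is $2$-Lipschitz. It satisfies $g(1)=1$ and $\frac14\le g(z)\le\max(z,\frac12)$.

**Step 1: The occupancy measure is exactly $q$.** First omit the tests, and stop the process when no action is proposed. Its expected visit counts are at most $pw$. Indeed, if this holds for the first $t$ actions, then the expected number of arrivals at $s$ up to the next action is at most $p(s)w^{\rm in}(s)$. By (2), the bound then holds for the first $t+1$ actions.

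Along any path to $y_i$, all tests are passed with probability at most $e^{-L_i}\le e^{-\ell_q(y_i)}$. So on $X$,
$$f\le e^{-\ell_q}pw\le\max\{pu,\ e^{-\ell_q}p/2\}\le q,$$
and $f=0$ outside $X$.

The probability of being released at $s$ is $\rho_0(s)+\gamma\sum_xf(x)P(s|x)-\sum_af(s,a)$. By (1) and (3), $q-f$ solves the flow equations of $\nu$ with this source. The solution is unique because $\gamma<1$. So the released mode has occupancy $q-f$, and the whole policy has occupancy $q$.

**Step 2: Split the divergence.** The probability of an episode is at least the probability of producing it without being released. Hence
$$D\le\sum_{(s,a)\in X}p(s,a)\log\frac{\mu(a|s)}{\sigma(a|s)}+\mathbb E\sum_i(L_i-L_{i-1})_+ .\tag{5}$$

**Step 3: Bound the cost of the tilt.** At a state $s$, the last bound in (4) and $w\ge\frac14$ give
$$\mathbb E_a\log\frac\mu\sigma=\mathbb E_a\,\psi\Big(\frac w{w^{\rm out}}\Big)+\log_+\frac{w^{\rm in}}{w^{\rm out}}\le8\,\mathrm{Var}_a\,u+4(w^{\rm in}-w^{\rm out})_+ .$$

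Let $v(s)$ be the variance of $u$ in the predecessor average that defines $u^{\rm in}(s)$. Smoothness gives $w^{\rm in}\le g(u^{\rm in})+v$, and convexity gives $w^{\rm out}\ge g(u^{\rm out})$. Therefore
$$(w^{\rm in}-w^{\rm out})_+\le u^{\rm in}-u^{\rm out}+v .$$

To bound $v$, sum $(u-1)^2$ over predecessors and then over actions:
$$\sum_sp(s)\big[v+(u^{\rm in}-1)^2\big]=\gamma\sum_xp(x)(u(x)-1)^2\le\sum_sp(s)\big[\mathrm{Var}_a\,u+(u^{\rm out}-1)^2\big].$$
Since $(u^{\rm out}-1)^2-(u^{\rm in}-1)^2\le2(u^{\rm in}-u^{\rm out})$, we obtain
$$\sum_sp(s)v(s)\le\sum_sp(s)\big[\mathrm{Var}_a\,u+2(u^{\rm in}-u^{\rm out})\big].$$
The first term of (5) is thus at most $12\mathcal E(u)$.

**Step 4: Bound the cost of the tests with three modes.** Let $R_i=\max_{j\ge i}\sqrt{\ell_q(y_j)}$ and $V_i=V(y_i)$, both set to zero after termination. Then $V_i=\mathbb E[R_i|y_0,\dots,y_i]$. Since $R_i$ is nonincreasing, $V_i$ is a nonnegative supermartingale dominated by $\mathbb E[R_0|y_0,\dots,y_i]$. For $V^*=\max_iV_i$, Doob's $L^2$ inequality gives
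$$\mathbb E(V^*)^2\le4\mathbb ER_0^2=4\Lambda_1 .\tag{6}$$

Fix an integer $j$. By the nearest-index rule, a passage $k_{i-1}\le j<k_i$ forces $V_i>2^j$. A passage $k_{i-1}>j\ge k_i$ forces $V_i\le2^{j-1}$. After a downward passage, the maximal inequality bounds the conditional probability of another upward passage by $\frac12$. So the expected number of upward passages is at most $2\mathbb P(V^*>2^j)$.

Each upward passage adds $4^{j+1}-4^j$ to the total rise in level. Hence
$$\mathbb E\sum_i(L_i-L_{i-1})_+\le6\sum_{j\in\mathbb Z}4^j\,\mathbb P(V^*>2^j)\le8\,\mathbb E(V^*)^2\le32\Lambda_1 .$$

**Step 5: Bound the cost of the tests with two modes.** Put $V_{-1}=0$. Summation by parts, conditioning and (6) give
$$\mathbb E\sum_i(V_i-V_{i-1})^2=2\mathbb E\sum_iV_i(V_i-V_{i+1})=2\mathbb E\sum_iV_i(R_i-R_{i+1})\le2\mathbb E[V^*R_0]\le4\Lambda_1 .\tag{7}$$
From any node, the expected number of remaining nodes, including that one, is at most $2H$. Apply this at the first time $V_i^2$ exceeds a threshold, and integrate over thresholds. This gives $\mathbb E\sum_iV_i^2\le2H\,\mathbb E(V^*)^2\le8H\Lambda_1$. By Cauchy–Schwarz and (7),
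$$\mathbb E\sum_i(V_i^2-V_{i-1}^2)_+\le2\mathbb E\sum_iV_i|V_i-V_{i-1}|\le2\sqrt{32H}\,\Lambda_1\le12\sqrt H\,\Lambda_1 .$$

Substituting Steps 3–5 into (5) proves both claims. ∎

## Appendix B. Proof of Theorem 2

The upper bounds on $\Gamma_2$ and $\Gamma_3$ follow by applying Theorem 1(ii) to $q_\pi$ and then using Theorem 1(i).

### B.1 One Mode

Given $\pi$ with $D(\pi)<\infty$, put $q=q_\pi$. The stationary policy $\pi_q(a|s)\propto q(s,a)$ has occupancy $q$. The last pair $x_T$ has law $p/H$ under $\mu$ and $q/H$ under $\pi$. The chain rule and data processing give
$$D(\pi_q)\le\sum_xp(x)\log\frac{p(x)}{q(x)}=H\,\mathrm{KL}(p/H\,\|\,q/H)\le H\,D(\pi).\tag{8}$$

For the matching example, take one state and actions $0,1$, with $\mu$ always playing $0$. Give action $0$ cost $1$ and action $1$ cost $0$, and let the budget be $H/2$. Then $\Delta_1=H\log2$. Choosing one action for the whole episode by a fair coin is safe and has $D=\log2$. Hence $\Gamma_1=H$.

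### B.2 Two Modes

Since $\Gamma_2\ge1$, we may assume $H\ge4$. Put $n=\lfloor\sqrt H\rfloor$, so that $n\ge2$ and $n^2\le H\le4n^2$.

**Step 1: The instance.** There are $n$ blocks. Block $d$ consists of the states $(d,1),\dots,(d,B_d)$, where $B_d=\lceil n^2/d^2\rceil$. The total number $N$ of states satisfies $n^2\le N\le3n^2$.

Actions do not affect transitions. Within a block the chain advances deterministically. From the last state of block $d$ it moves to $(\max(d-1,1),1)$ or $(\min(d+1,n),1)$, with probability $\frac12$ each. The initial distribution is uniform. The chain is doubly stochastic, so every state has occupancy $H/N\in[\frac13,4]$.

The actions are $0$ and $1$, and $\mu$ always plays $0$. For a large parameter $K$, set
$$c((d,i),0)=e^{-K(n^2-d^2)},\qquad c(\cdot,1)=0,\qquad b=He^{-Kn^2}.$$
The reference is unsafe, so $\Delta_\infty>0$ by (8). Below, $O(1)$ terms may depend on $H$, but not on $K$ or on the policy.

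**Step 2: Show that $\Delta_\infty\le24nK$.** Draw a standard exponential variable once per episode. In block $d$, play $0$ exactly when that variable exceeds $Kd^2$. This policy has cost exactly $b$. Its distance is $K\,\mathbb Ed_*^2$, where $d_*$ is the highest block visited.

For $2\le k\le n$, let $j=\lfloor k/2\rfloor$. The probability of starting above block $j$ is at most $\sum_{d>j}2/d^2\le2/j$. Otherwise, reaching $k$ requires a move from $j$ to $j+1$, followed by reaching $k$ before returning to $j$. The expected number of such moves is at most $H/(2N)\le2$. By gambler's ruin, each succeeds with probability at most $1/(k-j)\le1/j$.

Thus $\mathbb P(d_*\ge k)\le4/j\le12/k$, and
$$\mathbb Ed_*^2=\sum_{k=1}^n(2k-1)\,\mathbb P(d_*\ge k)\le24n .$$

**Step 3: Assign charges to mode sequences.** Fix a safe two-mode policy $\pi$ with finite distance. Consider an episode of $\mu$ and a sequence of modes $m_0,\dots,m_T$. Let $\alpha_t$ be minus the log probability of the initialization or update that selects $m_t$. Let $\beta_t=-\log\pi(0|s_t,m_t)$. Call $\alpha_t+\beta_t\ge0$ the *charge* at time $t$.

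Let $W$ be the least total charge over the $2^{T+1}$ mode sequences, and fix a minimizing sequence. The likelihood ratio of the episode is at most $2^{T+1}e^{-W}$, so
$$D(\pi)\ge\mathbb EW-H\log2 .\tag{9}$$

Let $\omega(s,m)$ be the state-mode occupancy under $\pi$, and put $U(s,m)=-\log(\omega(s,m)N/H)\ge0$. Write $U_t=U(s_t,m_t)$. Keeping one term in the flow equations, and using $\gamma/2\ge3/8>1/e$, gives
$$U_0\le\alpha_0+\log H,\qquad U_{t+1}\le U_t+\beta_t+\alpha_{t+1}+1 .\tag{10}$$
If $s_t$ lies in block $d$, safety gives $\omega(s_t,m_t)e^{-\beta_t}\le He^{-Kd^2}$. Equivalently,
$$U_t+\beta_t\ge Kd^2-\log N .\tag{11}$$

At each state, call a mode of larger occupancy *major* and the other mode *minor*. The major mode has $U\le\log2$. By (11), crossing a whole block $d$ in major modes costs at least
$$B_dKd^2-O(1)\ge Kn^2-O(1).\tag{12}$$

Define $\Phi_n=Kn^2$, and for $d<n$ define
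$$\Phi_d=\min\Big\{Kn^2,\ \min_iU\big((d,i),\text{minor}\big)\Big\}.$$

**Step 4: Bound the charge of an ascent.** An *ascent from $d$* is a complete crossing of block $d$ followed immediately by a complete crossing of block $d+1$. We claim that its charge is at least $(\Phi_{d+1}-\Phi_d)_+-O(1)$.

The claim is trivial if $\Phi_d=Kn^2$. Otherwise, $U_t\le\Phi_d$ at the minimizing state of block $d$, whichever mode is used there. There are then three cases.

- If $d+1=n$, the claim follows from (10) and (11).
- If block $d+1$ is crossed entirely in major modes, it follows from (12).
- In the remaining case, $U_t\ge\Phi_{d+1}$ at some time in block $d+1$, and it follows from (10).

**Step 5: Combine the bounds.** Surviving $2n^2$ steps has probability at least $\gamma^{2H}\ge1/16$. So for each $d<n$, the expected number of ascents from $d$ is at least $\frac HN\cdot\frac12\cdot\frac1{16}\ge\frac1{96}$. Each block crossing belongs to at most two ascents. Summing Step 4 over $d$ gives
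$$192\,\mathbb EW\ge Kn^2-\Phi_1-O(1).$$

Also, with probability at least $\frac13\cdot\frac12\cdot\frac1{16}$, the episode starts in block $1$, finishes it, and immediately crosses block $1$ again in full. On this event $W\ge\Phi_1-O(1)$. This follows from (12) if the full crossing uses only major modes, and from (10) otherwise. Hence
$$96\,\mathbb EW\ge\Phi_1-O(1).$$

Adding the two inequalities and using (9) gives $\Delta_2\ge Kn^2/288-O(1)$. Compare with Step 2 and let $K\to\infty$. We obtain $\Gamma_2\ge n/6912\ge\sqrt H/14000$. ∎

## Appendix C. Proof of Theorem 3

Write "poly" for a polynomial in the input length. If $\mu$ is safe, return it. Otherwise its violation is a positive rational of polynomial length, so (8) and Pinsker's inequality give $\Delta_\infty\ge2^{-\rm poly}$. Sufficiently small additive errors of size $2^{-\rm poly}$ are therefore harmless.

**Step 1: Solve the convex program.** Because $\Delta_\infty<\infty$, each coordinate $x\in X$ is positive somewhere on $\mathcal Q_{\mathcal C}$. Average vertices that maximize these coordinates. This gives $q^\circ\in\mathcal Q_{\mathcal C}$ with $q^\circ\ge2^{-\rm poly}$ on $X$.

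By convexity, adding the constraint $q\ge\varepsilon q^\circ$ raises the minimum of $\Lambda$ by at most $\varepsilon\Lambda(q^\circ)$. Take $\varepsilon=2^{-\rm poly}$. The pairs $(q,u)$ now range over a rational polytope, on which the objective is convex and $2^{\rm poly}$-Lipschitz.

The objective can be evaluated to exponential accuracy in polynomial time, because
$$\Lambda_1(q)=\int_0^\infty\mathbb P(\text{the episode visits }\{\ell_q>v\})\,dv .$$
The integrand involves at most $|X|$ hitting probabilities, each obtained from a linear system. The ellipsoid method [Grötschel et al., 1988], run in the affine hull of the polytope, therefore returns a feasible rational pair with objective at most $3960\Delta_\infty+2^{-\rm poly}$.

**Step 2: Keep safety exact.** Replace $\sqrt{\ell_q}$ by a rational upper approximation. Then $V$ is rational and is computed from hitting probabilities in the same way. Round the test probabilities down, with relative error $2^{-\rm poly}$.

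These changes preserve $f\le q$ and add at most $2^{-\rm poly}$ to the bound on $D$. Finally, compute $f$ exactly from its linear flow equations and define $\nu$ by (3). The occupancy measure is exactly $q$, so the policy is safe. ∎

## Appendix D. Proof of Theorem 4

A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $h_e:\Sigma\to\Sigma$ for each edge $e=(v,w)$. A labeling satisfies $e$ if $h_e$ sends the label of $v$ to the label of $w$. The value of the instance is the largest fraction of edges that a labeling satisfies.

We use the following theorem [Arora et al., 1998; Raz, 1998]. *For every $\varepsilon>0$ there is an alphabet for which it is NP-hard to distinguish value $1$ from value at most $\varepsilon$.*

**Step 1: The reduction.** Fix a small rational $\eta>0$, and take $\varepsilon=\eta^5$ and $\theta=1/(1+\eta^2|\Sigma|)$. For a vertex $v$ on either side, let $\kappa_v$ be the fraction of edges incident to it. The CMDP has three kinds of states.

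- A *source* for each left vertex $v$, with initial mass $\theta\kappa_v$. Its default action leads to the sink. Its action $a\in\Sigma$ picks a uniformly random edge $e=(v,w)$ at $v$ and leads to the hub $(w,h_e(a))$.
- An absorbing *hub* $(w,a)$ for each right vertex $w$ and label $a$, with initial mass $\theta\eta^2\kappa_w$. It has a default action and a special action.
- An absorbing *sink* with one default action.

The reference always plays the default action. Special actions cost $0$, and all other actions cost $1$. The budget is $H-\theta\gamma H\eta(1-\eta)$.

For a stationary $\pi$, let $z_{w,a}$ be the probability of the special action at hub $(w,a)$. With $e=(v,w)$ a uniform edge, put
$$A=\sum_w\kappa_w\sum_az_{w,a},\qquad B=\mathbb E_e\sum_{a\in\Sigma}\pi(a|v)\,z_{w,h_e(a)} .$$
The expected number of special actions is $\theta H(\eta^2A+\gamma B)$. So $\pi$ is safe exactly when
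$$\eta^2A+\gamma B\ge\gamma\eta(1-\eta).\tag{13}$$
Since $-\log(1-z)\ge z$, the hubs alone give $D(\pi)\ge\theta H\eta^2A$.

**Step 2: Value one.** Take a labeling that satisfies every edge. Let each source play its label with probability $\eta$ and the default action otherwise. Put $z=1-\eta$ at the hubs selected by the labeling, and $z=0$ elsewhere. Then $B=\eta(1-\eta)$, so (13) holds, and
$$\Delta_1\le\theta\big[-\log(1-\eta)+H\eta^2\log(1/\eta)\big]=\theta\eta(1+o(1))\qquad(\eta\to0).$$

**Step 3: Value at most $\eta^5$.** Let $\pi$ be safe and stationary. If $A>1/\eta$, then $D(\pi)>\theta H\eta$.

Suppose instead that $A\le1/\eta$. The right vertices with $\sum_az_{w,a}>\eta^{-3}$ then have total weight at most $\eta^2$. Give every other right vertex $w$ the label $a$ with probability $\eta^3z_{w,a}$. Independently, give each left vertex $v$ the label $a$ with probability $\pi(a|v)$. Assign all remaining probability arbitrarily.

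This labeling satisfies an expected fraction at least $\eta^3(B-\eta^2)$ of the edges, so $B\le2\eta^2$. By (13), $\eta^2A\ge\gamma\eta(1-3\eta)$. The two cases together give
$$\Delta_1\ge\theta\gamma H\eta(1-3\eta).$$

The ratio between the bounds in Steps 3 and 2 tends to $\gamma H=H-1$ as $\eta\to0$. Choosing $\eta$ so that the ratio exceeds $C$ completes the proof. ∎
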